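Claude

*Autonomous unpublished manuscript*

# A RANK-ONE INTERIOR POINT METHOD, WITH EXACT SCALING AND $O(mL\log n)$ ITERATIONS, FOR LINEAR PROGRAMMING

**ABSTRACT**

Sturm and Zhang solve a linear program with $m$ equations, $n$ nonnegative variables and input length $L$ in $O(n^{1.5}L)$ iterations, each of which changes one component of the exact primal-dual scaling vector and preserves strict feasibility. We reduce this bound to $O(\min\{n,\,m\log n\}L)$, for any interior starting pair whose complementarity products lie between $2^{-O(L)}$ and $2^{O(L)}$. For $m\log n=o(n)$, this is also below the $O(nL)$ bound of Mizuno's rank-one method, which uses an approximate scaling. With a random index rule, the bound holds in expectation and an iteration takes $O(mn)$ operations. The total work then drops from $O(mn^{2.5}L)$ to an expected $O(m^2nL\log n)$. With a deterministic rule, the bound holds in the worst case and an iteration takes $O(n\min\{n,m^2\})$ operations. These results concern single component methods; they do not lower the best operation count for linear programming in general.

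**Key words:** linear programming, interior point method, potential function, rank-one update, leverage score.

## 1. Introduction

Rank-one updates have been part of the interior point method since Karmarkar [8], who used them to reach a complexity of $O(n^{3.5}L)$. Gonzaga [6] and Vaidya [16] lowered this to $O(n^3L)$. Mizuno [12] obtained the same total with $O(nL)$ iterations, each limited to one rank-one update and $O(n^2)$ operations; see also Bosch [2]. In all these methods the updated matrix belongs to an approximate scaling, and the iterate is stored separately.

Sturm and Zhang [13] removed this separation. Their algorithm stores a positive vector $d$, which determines the primal-dual pair through $d_i^2=x_i/s_i$. It changes one component of $d$ per iteration and keeps the pair strictly feasible. We call an algorithm of this kind a *single component method*. Their main theorem gives $O(n^{1.5}L)$ iterations of $O(mn)$ operations, and they point out that this falls short of Mizuno's count. We know of no later improvement for this class.

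In other settings, the dependence on $n$ has since been replaced by a dependence on the number $m$ of equations. Vaidya's volumetric cutting plane method [17] takes $O(mL)$ iterations, but its trial points need not be feasible. Lee and Sidford [11] follow a weighted path in $\tilde O(\sqrt mL)$ iterations, where $\tilde O$ hides logarithmic factors. Each of their iterations changes the whole scaling, and low rank updates are applied only to a sampled preconditioner [10]. Neither approach gives a single component method, where every update of the matrix also moves the iterate and may push it across any of the $n$ constraints.

We show that a single component method needs only $O(mL\log n)$ iterations, given an interior starting pair with $|\log(x_is_i)|=O(L)$ for all $i$. A second, simpler algorithm needs $O(nL)$ iterations. The table compares these bounds with the earlier ones.

| Method | Scaling | Iterations | Work per iteration |
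|---|---|---|---|
| Mizuno [12] | approximate | $O(nL)$ | $O(n^2)$ |
| Sturm and Zhang [13] | exact | $O(n^{1.5}L)$ | $O(mn)$ |
| This paper, random rule | exact | $O(\min\{n,m\log n\}L)$ expected | $O(mn)$ |
| This paper, greedy rule | exact | $O(\min\{n,m\log n\}L)$ | $O(n\min\{n,m^2\})$ |

Among single component methods that never shrink a dual slack by more than a constant factor in one step, our number of iterations per bit of accuracy is optimal up to the factor $\log n$. If no restriction is placed on an iteration, smaller total operation counts are known. These include $\tilde O((mn+m^{2.5})L)$ [3] and $n^{\omega+o(1)}L$ [7], where $\omega$ is the exponent of matrix multiplication. We do not improve on those totals.

The main new ingredient is a potential function in which the logarithmic barrier is replaced by a smoothed distance from the dual iterate to its nearest constraint. The distance is measured in the metric defined by $d$ itself, so one update changes it by a closed formula. Several other ideas are borrowed. Leverage scores as a measure of proximity come from Vaidya [17], and norms of logarithmic order were used with them by Lee and Sidford [11]. Single weight updates, and steps that drop a weight, are familiar from minimum volume ellipsoid algorithms [9, 15]. Cohen, Lee and Song [4] sample coordinates of a Newton step, and Batson, Spielman and Srivastava [1] find a good rank-one update by averaging.

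Section 2 describes the problem, and Section 3 computes the effect of one update. The algorithm is stated in Section 4 and analysed in Section 5. Section 6 treats nearly square problems, and Section 7 contains some final remarks.

## 2. Problem and preliminaries

We study the pair

$$(P)\quad \min\{c^Tx \mid Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty\mid A^Ty+s=c,\ s\ge0\}.$$

The $m\times n$ matrix $A$ has rank $m$, columns $a_1,\dots,a_n$ and $N$ nonzero entries, and $n\ge2$. Both problems are assumed to have interior solutions. A variable with a zero column can be fixed at zero and removed, so we assume that all $a_i\neq0$. We write $e$ for the all-one vector and $e_j$ for the $j$-th unit vector. Arithmetic operations, comparisons, square roots, logarithms, exponentials and uniform random draws each count as one operation.

For $d>0$, put

$$D=\operatorname{diag}(d),\qquad M=AD^2A^T,\qquad Q=DA^TM^{-1}AD,\qquad P=I-Q.$$

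Then $P=(p_{ij})$ and $Q=(q_{ij})$ are complementary orthogonal projections, and $Q$ has rank $m$. The system

$$Ax=b,\qquad A^Ty+s=c,\qquad x=D^2s \tag{1}$$

has a unique solution, with $y=M^{-1}(AD^2c-b)$. Let $v=Ds=D^{-1}x$. We call $d$ *admissible* if $v>0$. In that case $(x,s)$ is an interior pair with duality gap $\|v\|^2$. Every interior pair arises in this way.

As in [13], an admissible $d^0$ is given. Let $v^0$ be the associated vector and $v^0_{\min}$ its smallest entry. For a target gap $0<\varepsilon<\|v^0\|^2$, define

$$\Lambda:=\log\frac{\|v^0\|^2}{\varepsilon}+\log\frac{\|v^0\|^2}{(v^0_{\min})^2}. \tag{2}$$

Note that $\Lambda\ge\log n$.

For integer data of input length $L\ge n$, we use the standard termination procedure (see [8, 18]). If the gap is below a suitable $\varepsilon=2^{-O(L)}$, then basic feasible solutions that are no worse than $x$ and $y$ are optimal, and they can be found in $O(m^2n)$ operations. For this $\varepsilon$ we have $\Lambda=O(L)$, provided that

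$$|\log v_i^0|=O(L)\quad\text{for all } i. \tag{3}$$

Condition (3) holds for every interior pair with entries of $O(L)$ bits. It does not require closeness to the central path.

The next example shows how many iterations one should expect to need.

**Example 2.1.** *Let $n$ be a multiple of $m$, and take $A=[I\ \cdots\ I]$, $b=(n/m)e$, $c=0$ and $d^0=e$. Then $y^0=-e$, every slack equals some $|y_i|$, and the gap is $(n/m)\sum_i|y_i|$. Since $M$ is diagonal, an update changes only one $y_i$. Suppose that no iteration reduces a slack to less than half its value. After $K$ iterations, $\prod_i|y_i|\ge2^{-K}$, so the gap is at least $n2^{-K/m}$ by the arithmetic-geometric mean inequality. Reaching gap $\varepsilon$ therefore takes at least $m\log_2(\|v^0\|^2/\varepsilon)$ iterations.*

## 3. The effect of one update

Fix an admissible $d$ and an index $j$. A superscript $+$ marks quantities after the update. The first lemma is from [13, Section 3]; we include a short verification.

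**Lemma 3.1.** *Let $\alpha$ satisfy*

$$1+\alpha p_{jj}>0,\qquad 1-\alpha q_{jj}>0, \tag{4}$$

*and obtain $d^+$ by multiplying $d_j^2$ by $(1+\alpha p_{jj})/(1-\alpha q_{jj})$. Then*

$$D^{-1}x^+=v+\alpha v_jPe_j,\qquad Ds^+=v-\alpha v_jQe_j, \tag{5}$$

$$\|v^+\|^2=\|v\|^2+\alpha v_j e_j^T(P-Q)v, \tag{6}$$

$$(M^+)^{-1}=M^{-1}-\alpha d_j^2M^{-1}a_ja_j^TM^{-1}. \tag{7}$$

**Proof:** The vectors defined by (5) satisfy the linear constraints of $(P)$ and $(D)$. Since $p_{ij}=-q_{ij}$ for $i\ne j$, they also satisfy $x^+=(D^+)^2s^+$. Hence they solve (1) for $d^+$. Their inner product gives (6), and (7) is the Sherman-Morrison formula. □

Conversely, multiplying $d_j^2$ by $1+t>0$ corresponds to $\alpha=t/(1+tq_{jj})$, which satisfies (4).

We now introduce the proximity measure. Let $\ell:=32\log(3n)$ and

$$\sigma_i:=q_{ii}\in(0,1],\qquad \rho_i:=\frac{\sqrt{\sigma_i}}{v_i}=\frac{(a_i^TM^{-1}a_i)^{1/2}}{s_i},\qquad \rho:=\Big(\sum_i\rho_i^\ell\Big)^{1/\ell}.$$

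Thus $1/\rho_i$ is the distance from $y$ to the $i$-th dual constraint in the norm defined by $M$. It is convenient to normalize by $\rho$:

$$r_i:=\rho_i/\rho,\qquad \pi_i:=r_i^\ell,\qquad z:=\rho v,\qquad \beta_i:=z_i\sqrt{\sigma_i},\qquad u_i:=Qe_i/\sqrt{\sigma_i}.$$

Here $0<r_i\le1$, $\sum_i\pi_i=1$ and $\|u_i\|=1$. The definitions give

$$\beta_i=r_iz_i^2,\qquad \sigma_i=r_i\beta_i,\qquad \sum_i\beta_iu_i=Qz,\qquad \sum_i\sigma_iu_iu_i^T=Q. \tag{8}$$

In particular,

$$\sigma_i\le\beta_i\le z_i^2,\qquad m=\sum_i\sigma_i\le\|z\|^2. \tag{9}$$

Finally, let

$$\bar u:=\sum_i\pi_ir_iu_i,\qquad \Pi:=\sum_i\pi_iu_iu_i^T,\qquad \kappa_j:=u_j^T\Pi u_j.$$

Then $\|\bar u\|\le1$ and $0\le\kappa_j\le1$. From here on we measure a step by $\tau=\beta_j\alpha$.

**Lemma 3.2.** *Suppose that $|\tau|\le1/(2\ell)$ and that $\alpha=\tau/\beta_j$ satisfies (4). Then $d^+$ is admissible, and*

$$\rho^+s_i^+\le\exp(3|\tau|)\,\rho s_i\quad\text{for all } i, \tag{10}$$

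$$\log\frac{\rho^+}{\rho}\le\tau\Big(u_j^T\bar u-\frac{r_j\kappa_j}{2}\Big)+5\ell\tau^2\kappa_j, \tag{11}$$

$$\frac{\|v^+\|^2}{\|v\|^2}=1+\frac{\tau}{\|z\|^2}\Big(\frac1{r_j}-2u_j^Tz\Big). \tag{12}$$

**Proof:** Write $\gamma_i=u_i^Tu_j=q_{ij}/\sqrt{\sigma_i\sigma_j}$, so that $|\gamma_i|\le1$. By (5) and (7),

$$\frac{s_i^+}{s_i}=1-\frac{\alpha v_jq_{ij}}{v_i}=1-\tau r_i\gamma_i,\qquad
\frac{a_i^T(M^+)^{-1}a_i}{a_i^TM^{-1}a_i}=1-\frac{\alpha q_{ij}^2}{\sigma_i}=1-\tau r_j\gamma_i^2. \tag{13}$$

Hence $s^+>0$, and $d^+$ is admissible. For $|t|\le1/2$ we have $t\le-\log(1-t)\le t+t^2$. Therefore

$$\log\frac{\rho_i^+}{\rho_i}\le\eta_i:=\tau r_i\gamma_i-\tfrac12\tau r_j\gamma_i^2+\tau^2\gamma_i^2,\qquad |\eta_i|\le2|\tau\gamma_i|.$$

This gives $\rho^+\le\exp(2|\tau|)\rho$, and (10) follows from (13).

Next, $\ell|\eta_i|\le1$, and $\exp(t)\le1+t+t^2$ for $|t|\le1$. Thus

$$\log\frac{\rho^+}{\rho}\le\frac1\ell\log\sum_i\pi_i\exp(\ell\eta_i)\le\sum_i\pi_i(\eta_i+\ell\eta_i^2).$$

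Since $\sum_i\pi_ir_i\gamma_i=u_j^T\bar u$, $\sum_i\pi_i\gamma_i^2=\kappa_j$ and $1+4\ell\le5\ell$, we obtain (11).

By (6), the relative change of the gap is $\alpha z_j(z_j-2(Qz)_j)/\|z\|^2$. Substituting $z_j^2=\beta_j/r_j$ and $z_j(Qz)_j=\beta_ju_j^Tz$ gives (12). □

## 4. The potential function and the algorithm

Set

$$\lambda:=\frac1{3000\,\ell},\qquad \delta:=\frac{\lambda}{300\,m},\qquad \chi(t):=\min\Big\{1,\max\Big\{0,\ 2+\frac{\log t}{3n}\Big\}\Big\}.$$

Notice that $1/\delta=O(m\log n)$. The function $\chi$ equals $1$ for $t\ge\exp(-3n)$ and $0$ for $t\le\exp(-6n)$. We call an index $i$ *dormant* if $z_i<\exp(-3n)$.

Our potential function is

$$\phi(d):=12\log\|v\|^2+\log\rho+\delta\sum_i\chi(z_i).$$

Its last term is a smoothed count of the indices that are not dormant. It pays for iterations in which a weight is too small to be decreased by a full step.

Since $\|z\|=\rho\|v\|$, we can also write

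$$\phi(d)=\tfrac{23}{2}\log\|v\|^2+\log\|z\|+\delta\sum_i\chi(z_i).$$

We have $\rho^2\le n^{2/\ell}/v_{\min}^2\le2/v_{\min}^2$ and $\|v\|^2/v_{\min}^2\ge2$. With (9), this gives $1\le\|z\|\le\|v\|^2/v_{\min}^2$. Consequently,

$$\phi(d^0)-\phi(d)\le12\Lambda+\delta n\quad\text{for every admissible } d \text{ with }\|v\|^2>\varepsilon. \tag{14}$$

The following standard argument turns such an estimate into an iteration bound.

**Lemma 4.1.** *Suppose that an algorithm never increases a potential, and that at every iterate failing its stopping test the potential is at most $R$ below the initial value. Suppose also that in each iteration the decrease, truncated at $C$, has conditional expectation at least $\mu>0$. Then the number $K$ of iterations satisfies $\mathbb E K\le(R+C)/\mu$.*

**Proof:** Fix $T$ and consider the first $\min\{K,T\}$ iterations. All but the last end at an iterate that fails the test, so their truncated decreases, including the last one, sum to at most $R+C$. Taking expectations gives $\mu\,\mathbb E\min\{K,T\}\le R+C$. Now let $T\to\infty$. □

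We next define one candidate update for each index. Put

$$B:=\tfrac12\|z\|^2,\qquad h:=B\bar u-Qz,\qquad \hat\xi_j:=B\pi_jr_j-\beta_j-2\sigma_ju_j^Th,$$

$$\xi_j:=\begin{cases}B\pi_jr_j&\text{if } j\text{ is dormant},\\ \hat\xi_j&\text{otherwise.}\end{cases}$$

The vector $\hat\xi$ is the primal-dual Newton direction towards the products $x_is_i=\pi_i\|v\|^2/2$, written in the step parameters $\tau$. This interpretation is not needed in the proofs.

The candidate $d^{(j)}$ and its step $\tau_j$ are as follows.

- If $\xi_j\ge0$, take $\tau_j=\lambda$.
- If $\xi_j<0$ and $\beta_j\ge\lambda$, take $\tau_j=-\lambda$.
- If $\xi_j<0$ and $\beta_j<\lambda$, multiply $d_j$ by $\exp(-7n)/z_j$, and let $\tau_j$ be the corresponding step.

Candidates of the first two kinds are called *regular*, and those of the third kind are called *drops*. Define

$$\nu_j:=\frac{\xi_j}{\tau_j},\qquad f_j:=u_j^T\bar u-\frac{r_j\kappa_j}2+\frac{12}{\|z\|^2}\Big(\frac1{r_j}-2u_j^Tz\Big),$$

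$$\Delta_j:=-\tau_jf_j-5\ell\tau_j^2\kappa_j+\begin{cases}-3\delta/2&\text{for a regular candidate},\\ +\delta/2&\text{for a drop.}\end{cases}$$

We shall see that the $\nu_j$ are nonnegative and not all zero.

**Algorithm 1.** *$(A,b,c,d^0,\varepsilon)$, with $d^0$ admissible.*

**Step 0** Initialization. *Let $d=d^0$.*

**Step 1** Stopping test. *If $\|v\|^2\le\varepsilon$, return the solution of (1).*

**Step 2** Candidates. *Compute $\xi_j$, $\tau_j$ and $\nu_j$ for all $j$.*

**Step 3** Index selection. *Random rule: draw $j$ with probability proportional to $\nu_j$. Greedy rule: choose $j$ with the largest $\Delta_j$.*

**Step 4** Update. *If $\phi(d^{(j)})<\phi(d)$, replace $d$ by $d^{(j)}$. Go to Step 1.*

Every pass through Steps 2–4 counts as an iteration, even if the candidate is rejected. The random rule does not need the numbers $\kappa_j$, $f_j$ or $\Delta_j$.

## 5. Convergence analysis

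We first check that $\Delta_j$ is a guaranteed decrease.

**Lemma 5.1.** *For every $j$, the candidate $d^{(j)}$ is admissible, $0<|\tau_j|\le2\lambda$, $\nu_j\ge0$, and*

$$\Delta_j\le\min\{\phi(d)-\phi(d^{(j)}),\ 13\}.$$

**Proof:** If $\tau_j=\lambda$, then $\alpha>0$ and $\alpha q_{jj}=\lambda r_j<1$. For a regular candidate with $\tau_j=-\lambda$, we have $-1\le\alpha<0$, so $1+\alpha p_{jj}\ge\sigma_j>0$. Thus (4) holds for regular candidates.

In a drop, $j$ is not dormant, because $\xi_j<0$. Hence $d_j^2$ is multiplied by $1+t$ for some $t\in(-1,0)$. Since $\sigma_j\le\beta_j<\lambda$, the step $\tau_j=\beta_jt/(1+t\sigma_j)$ lies in $[-2\lambda,0)$.

In all cases $\nu_j\ge0$ and Lemma 3.2 applies. By (11), (12) and $\log(1+t)\le t$, the sum of the first two terms of $\phi$ increases by at most $\tau_jf_j+5\ell\tau_j^2\kappa_j$.

For $i\ne j$, (10) shows that $\log z_i=\log(\rho d_is_i)$ increases by at most $6\lambda$. Therefore $\sum_{i\ne j}\chi(z_i)$ increases by at most $2\lambda\le1/2$. For a regular candidate, $\chi(z_j)$ increases by at most $1$. For a drop, (10) gives

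$$z_j^+\le\exp(-7n+6\lambda)\le\exp(-6n),$$

so $\chi(z_j)$ falls from $1$ to $0$. This proves $\phi(d)-\phi(d^{(j)})\ge\Delta_j$.

Finally, the right-hand side of (12) is positive. Hence $-\tau_jf_j\le12+\frac32|\tau_j|$, and $\Delta_j\le13$. □

It remains to show that $\Delta_j$ is large on average. Let $F:=(\operatorname{tr}\Pi^2)^{1/2}$.

**Lemma 5.2.** *We have $mF^2\ge1$ and*

$$\sum_j\pi_j\kappa_j=F^2,\qquad \sum_j\sigma_j\kappa_j=1,\qquad \sum_j\sigma_j\kappa_j^2\le F^2,\qquad \sum_j\pi_jr_j^2\kappa_j\ge\tfrac34F^2.$$

**Proof:** The matrix $\Pi$ is positive semidefinite, has trace $1$, and satisfies $Q\Pi=\Pi$. Its rank is at most $m$, so $mF^2\ge1$. The first sum is $\operatorname{tr}\Pi^2$, and by (8) the second is $\operatorname{tr}(\Pi Q)=1$. Since $\kappa_j^2\le u_j^T\Pi^2u_j$, the third is at most $\operatorname{tr}(\Pi^2Q)=F^2$.

If $r_j^2<7/8$, then $\pi_j\le\exp(-\ell/16)=1/(9n^2)$. Such indices contribute at most $1/(9n)\le F^2/9$ to $\sum_j\pi_j\kappa_j$. The fourth sum is therefore at least $\frac78\cdot\frac89F^2\ge\frac34F^2$. □

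Introduce the scalars

$$X:=\sqrt B\,F,\qquad Y:=\|h\|/\sqrt B,\qquad W:=1+X^2+Y^2.$$

The next lemma bounds the slope, the curvature and the length of $\xi$ by the same quantity $W$. The dimension enters only in the last bound, and it enters as $m$.

**Lemma 5.3.** *We have*

$$\sum_j\xi_jf_j\le-\Big(\frac1{24}-\frac1{100}\Big)W,\qquad \sum_j|\xi_j|\kappa_j\le3W,\qquad \sum_j|\xi_j|\le3mW.$$

**Proof:** We begin with $\hat\xi$. Since $Qh=h$, the relations (8) give

$$\sum_j\hat\xi_ju_j=B\bar u-Qz-2h=-h,\qquad \sum_j\frac{\hat\xi_j}{r_j}=B-\|z\|^2-2z^Th.$$

Hence $\sum_j\hat\xi_j(1/r_j-2u_j^Tz)=-\|z\|^2/2$. Using also $\sum_j\beta_jr_j\kappa_j=\sum_j\sigma_j\kappa_j=1$, we get

$$\sum_j\hat\xi_jf_j=-\frac{11}2-\bar u^Th-\frac B2\sum_j\pi_jr_j^2\kappa_j+\sum_j\sigma_jr_j\kappa_j\,u_j^Th. \tag{15}$$

From $\bar u=(h+Qz)/B$ and $\|Qz\|\le\sqrt{2B}$ we obtain $-\bar u^Th\le-Y^2+\sqrt2\,Y$. Moreover, $\sum_j\sigma_j(u_j^Th)^2=\|h\|^2$, so the Cauchy-Schwarz inequality and Lemma 5.2 give

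$$\sum_j\sigma_j\kappa_j|u_j^Th|\le F\|h\|=XY. \tag{16}$$

Insert these estimates and the last inequality of Lemma 5.2 into (15). With $XY\le X^2/3+3Y^2/4$ and $\sqrt2\,Y\le4+Y^2/8$, the result is

$$\begin{aligned}\sum_j\hat\xi_jf_j&\le-\frac{11}2-Y^2+\sqrt2\,Y-\frac38X^2+XY\\&\le-\frac32-\frac{X^2}{24}-\frac{Y^2}8\ \le\ -\frac W{24}.\end{aligned} \tag{17}$$

Now let $j$ be dormant. Since $\|h\|\le\sqrt m\,F\|h\|=\sqrt m\,XY$, we have

$$|\xi_j-\hat\xi_j|\le\beta_j(1+2\|h\|)\le\beta_j\sqrt m\,W.$$

By (8) and (9),

$$\beta_j|f_j|\le z_j^2\Big(\frac32+\frac{12}{\|z\|^2}+\frac{24}{\|z\|}\Big)\le38\exp(-6n).$$

Replacing $\hat\xi$ by $\xi$ therefore changes the sum in (17) by at most $38n^{3/2}\exp(-6n)W$. For $n\ge2$ this is less than $W/100$, which proves the first claim.

For every $j$, dormant or not,

$$|\xi_j|\le B\pi_j+z_j\sqrt{\sigma_j}+2\sigma_j|u_j^Th|.$$

By Lemma 5.2, the Cauchy-Schwarz inequality and (16),

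$$\sum_j|\xi_j|\kappa_j\le BF^2+\|z\|F+2\|h\|F=X^2+\sqrt2\,X+2XY\le3W.$$

Likewise, using $\sum_j\sigma_j=m$ and $1\le\sqrt m\,F$,

$$\sum_j|\xi_j|\le B+\sqrt m\,\|z\|+2\sqrt m\,\|h\|\le m\big(BF^2+\|z\|F+2\|h\|F\big)\le3mW.$$

□

**Lemma 5.4.** *We have $\sum_j\nu_j>0$ and*

$$\sum_j\nu_j\Delta_j\ge\frac\delta2\sum_j\nu_j.$$

**Proof:** Lemma 5.3 shows that $\xi\ne0$, so $\sum_j\nu_j>0$. Since $\nu_j\tau_j=\xi_j$ and $|\tau_j|\le2\lambda$, the same lemma gives

$$\sum_j\nu_j\big(-\tau_jf_j-5\ell\tau_j^2\kappa_j\big)\ge\Big(\frac1{24}-\frac1{100}-30\ell\lambda\Big)W\ge\frac W{50}.$$

Let $\nu_{\rm reg}$ and $\nu_{\rm drop}$ be the sums of $\nu_j$ over the regular candidates and over the drops. Regular steps have length $\lambda$, so

$$\nu_{\rm reg}\le\frac{3mW}{\lambda}=\frac{W}{100\,\delta}.$$

Thus $W/50\ge2\delta\nu_{\rm reg}$, and

$$\sum_j\nu_j\Delta_j\ge2\delta\nu_{\rm reg}-\frac{3\delta}2\nu_{\rm reg}+\frac\delta2\nu_{\rm drop}=\frac\delta2\sum_j\nu_j.$$

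□

We can now prove the main result.

**Theorem 5.1.** *Let $d^0$ be admissible and let $\Lambda$ be given by (2). Algorithm 1 changes at most one component of $d$ per iteration, keeps $d$ admissible, and reaches a duality gap of at most $\varepsilon$ in*

$$2n+O(m\Lambda\log n)$$

*iterations.*

*(a) With the random rule, this bound holds in expectation. Each iteration takes $O(N+m^2)$ operations, which is $O(mn)$, after an initialization of $O(m^2n)$ operations.*

*(b) With the greedy rule, the algorithm is deterministic and the bound always holds. Each iteration takes $O(n\min\{n,m^2\})$ operations, and the initialization takes at most $O(m)$ times this amount.*

**Proof:** Admissibility follows from Lemma 5.1, and Step 4 never increases $\phi$. By Lemmas 5.1 and 5.4, the decrease of $\phi$ truncated at $13$ has conditional expectation at least $\delta/2$ under the random rule. Under the greedy rule it is always at least $\delta/2$. Lemma 4.1 and (14) bound the number of iterations by

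$$\frac{12\Lambda+\delta n+13}{\delta/2}=2n+O(m\Lambda\log n).$$

For (a), store $d$, $s$, $M^{-1}$ and the $n$ numbers $a_i^TM^{-1}a_i$. They are initialized in $O(m^2n)$ operations, and they give $\sigma$, $\rho$, $r$, $\pi$, $z$, $\beta$ and $\phi$ in $O(n)$ operations. A product of $Q$ with a vector costs $O(N+m^2)$. One such product gives $h$, namely the product with the vector whose entries are $B\pi_ir_i/\sqrt{\sigma_i}-z_i$. Since $u_j^Th=h_j/\sqrt{\sigma_j}$, Steps 2 and 3 then take $O(n)$ operations. A second product gives $Qe_j$ for the chosen index. By (7) and (13), evaluating the candidate and updating the stored data take $O(N+m^2)$ operations.

For (b), we also need all $\kappa_j=(QEQ)_{jj}/\sigma_j$, where $E=\operatorname{diag}(\pi_i/\sigma_i)$. The diagonal of $QEQ$ can be computed in $O(m^2n)$ operations through the $m\times m$ matrix $M^{-1}ADEDA^TM^{-1}$. If $n\le m^2$, we instead store $A^TM^{-1}A$, at an initial cost of $O(mn^2)$. This matrix is updated by (7) in $O(n^2)$ operations, and it gives the required diagonal in another $O(n^2)$. □

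## 6. Nearly square problems

If $m\log n>n$, a simpler algorithm has a better bound. It differs from the algorithm of [13] in two respects. First, the Tanabe-Todd-Ye potential [14, 18] is taken with coefficient $2n$:

$$\psi(d):=2n\log\|v\|^2-\sum_i\log v_i^2.$$

Second, each slope is compared with the length of its own direction, as in the steepest edge simplex rule [5]. With $V=\operatorname{diag}(v)$, let

$$g:=(P-Q)\Big(\frac{2n}{\|v\|^2}v-V^{-1}e\Big),\qquad \theta_j:=\Big(\sum_i\frac{p_{ij}^2+q_{ij}^2}{v_i^2}\Big)^{1/2}>0.$$

**Algorithm 2.** *Starting from an admissible $d^0$, repeat the following steps while $\|v\|^2>\varepsilon$.*

**Step 1** Index selection. *Random rule: draw $j$ with probability proportional to $g_j^2$. Greedy rule: choose $j$ with the largest $|g_j|/\theta_j$.*

**Step 2** Update. *If $|g_j|\ge\theta_j/2$, apply Lemma 3.1 with $\alpha=-\operatorname{sign}(g_j)/(3v_j\theta_j)$.*

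**Theorem 6.1.** *Algorithm 2 keeps $d$ admissible and stops within $16n\Lambda+2$ iterations, in expectation for the random rule and always for the greedy rule. The operation counts for the two rules are as in Theorem 5.1.*

**Proof:** Since $P-Q$ is orthogonal,

$$\|g\|^2=\frac{4n^2}{\|v\|^2}-\frac{4n^2}{\|v\|^2}+\sum_i\frac1{v_i^2}=\sum_i\frac{p_{ii}+q_{ii}}{v_i^2}=\sum_j\theta_j^2.$$

The indices with $|g_j|<\theta_j/2$ thus contribute at most a quarter of $\|g\|^2$. The test in Step 2 succeeds with probability at least $3/4$ under the random rule, and always under the greedy rule.

Suppose it succeeds. By (5), the relative changes of $x$ and $s$ are the $2n$ numbers $\alpha v_jp_{ij}/v_i$ and $-\alpha v_jq_{ij}/v_i$. Their Euclidean norm is $1/3$. Taking $i=j$ verifies (4), and the new pair is positive. Using (6) and $-\log(1+t)\le-t+\frac34t^2$ for $|t|\le1/3$, we obtain

$$\psi(d^+)-\psi(d)\le\alpha v_jg_j+\frac34\cdot\frac19\le-\frac16+\frac1{12}=-\frac1{12}.$$

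Furthermore, $\psi(d)=n\log\|v\|^2+\sum_i\log(\|v\|^2/v_i^2)$. Hence $\psi(d^0)-\psi(d)\le n\Lambda$ whenever $\|v\|^2>\varepsilon$. Lemma 4.1, with $C=1/12$ and $\mu=1/16$, gives the iteration bound.

The random rule needs two products with $Q$, one for $g$ and one for $Qe_j$. The greedy rule also needs all $\theta_j^2=2(QV^{-2}Q)_{jj}+(1-2q_{jj})/v_j^2$. These are computed as in the proof of Theorem 5.1(b). □

Choosing the better of the two algorithms, and applying the termination procedure of Section 2 with $n\le L$, we obtain the bounds announced in the introduction.

**Corollary 6.1.** *Let the data be integral, and let $d^0$ be admissible and satisfy (3). Then a single component method solves $(P)$ and $(D)$ in $O(\min\{n,m\log n\}L)$ iterations, in expectation for the random rule and always for the greedy rule. With the random rule, the expected total number of operations is*

$$O\big((N+m^2)\min\{n,m\log n\}\,L\big),$$

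*which is $O(m^2nL\log n)$. With the greedy rule, the total is*

$$O\big(n\min\{n,m^2\}\min\{n,m\log n\}\,L\big),$$

*which is $O(mn^2L\log n)$.*

## 7. Concluding Remarks

Working with the exact scaling does not force the loss of a factor $\sqrt n$ relative to Mizuno's method. Apart from an additive term $2n$, a single component method needs only $O(m\log n)$ iterations per bit of accuracy. Both of our algorithms obey the step restriction of Example 2.1, and under that restriction $m$ iterations per bit are necessary.

We have not determined whether the factor $\log n$ can be removed, or whether a deterministic rule can attain our iteration bound with $O(mn)$ operations per iteration. The constants in Algorithm 1 were chosen to keep the proofs short, and we make no claim about practical performance or finite precision arithmetic.
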